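# GLGENN Are Universal Almost Everywhere: What Weight Sharing in Clifford Geometric Algebras Does and Does Not Lose

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Lipschitz Group Equivariant Neural Networks (GLGENN) save parameters by tying the weights of grades that agree modulo 4. This imposes a symmetry group of dimension about $2^{n-2}$ on tasks whose symmetry group has dimension $\binom n2$. We prove that, on inputs of fixed grades, the additional symmetry typically excludes no equivariant mapping. Suppose three inputs have grades between $2$ and $n-2$, at distance at least 4 from $n/2$. Then, with one explicit exception, every orthogonally equivariant polynomial mapping is a quotient of expressions in the geometric product and the scalar part alone. In Euclidean signature, GLGENN then approximate every continuous equivariant mapping off a hypersurface. For three or more $k$-vectors with $2\le k\le n-2$ and large $n$, the answer is complete: universality fails exactly when $|k-n/2|<1$ and $n\not\equiv1\pmod 4$. For scalars, vectors and bivectors, we obtain all equivariant polynomial mappings without denominators, in every degenerate or non-degenerate signature.

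## 1 Introduction

Networks based on geometric algebras store their features as multivectors and combine them by the geometric product. In Clifford Group Equivariant Neural Networks (CGENN; Ruhe et al., 2023), each of the $n+1$ grades has its own weights. Filimoshina & Shirokov (2025) keep only four sets of weights and obtain GLGENN. Their design principle is to reach orthogonal equivariance through a much larger group, the generalized Lipschitz group, and their stated aim is to do so with no loss of expressive power. Their evidence for the absence of loss is experimental.

A dimension count suggests a large loss. A GLGENN sees its inputs only as matrices acting on spinors, up to a change of basis. It cannot tell which matrices are vectors. The question is whether a few inputs, known only to have prescribed grades, already determine the vector space inside the algebra.

Earlier results do not address this. The universality theorems of Dym & Maron (2021) and Villar et al. (2021) concern point clouds and vectors. For multivectors, de Haan et al. (2024) conjecture completeness of the operations in algebras of 3D geometry, with all grade projections available, and check it numerically for up to four inputs. Filimoshina & Shirokov (2026) study the generalized Lipschitz groups and their Lie algebras. Procesi (1976) shows that traces generate the invariants of matrices under conjugation, which here is the larger group.

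The closest question in spirit is that of Cotler et al. (2017): does the spectrum of a generic local qubit Hamiltonian determine its tensor factorization? Their genericity theorems assume the existence of one rigid example. Our problem concerns several operators in a Clifford algebra, and most of our work is the construction of rigid examples.

Our contributions are these.

- **Rigidity.** The scalar parts of products of three generic homogeneous multivectors determine them up to an orthogonal transformation, under explicit conditions on the grades (Theorem 3.2).
- **Universality.** Under the same conditions, GLGENN are universal almost everywhere (Theorems 3.3 and 3.4). We know of no earlier result of this kind for higher grades in arbitrary dimension, even for CGENN.
- **Limits.** We exhibit the hidden symmetries that cause a real loss, and obtain a classification for inputs of equal grade (Theorem 3.5 and Corollary 3.6).
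- **Low grades.** For grades at most 2, no input has to be excluded, in any signature (Theorem 3.7).

Section 2 fixes the definitions and Section 3 presents the results. Section 4 connects them with the layers. The longer proofs are in the appendix.

## 2 Theoretical Background

### 2.1 Geometric (Clifford) Algebras

Let $\mathcal C$ be the geometric algebra of $V=\mathbb R^{p,q,r}$, where $n=p+q+r$. Its generators $e_1,\dots,e_n$ anticommute, and $p$, $q$ and $r$ of them square to $1$, $-1$ and $0$ respectively. We write $e_S$ for the ordered product of the generators indexed by $S$, and $I=e_1\cdots e_n$.

The subspace of grade $k$ is $\mathcal C^k$, with projection $\langle\cdot\rangle_k$. The even and odd subspaces are $\mathcal C^{(0)}$ and $\mathcal C^{(1)}$. The sum of the grades congruent to $k$ modulo 4 is $\mathcal C^{\overline k}$. Its projection $\langle\cdot\rangle_{\overline k}$ is a linear combination of the identity, the grade involution $\widehat{\ }$, the reversion $\widetilde{\ }$, and their composition.

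Suppose $r=0$. Then the symmetric form $\langle ab\rangle_0$ is non-degenerate on $\mathcal C$ and on $\mathcal C^{(0)}$, and both algebras are semisimple. The center of $\mathcal C^{(0)}$ is $\mathcal C^0$ for odd $n$ and $\mathcal C^0\oplus\mathcal C^n$ for even $n$.

### 2.2 Orthogonal and Generalized Lipschitz Groups

The full isometry group $\mathrm O(V)$ acts on $\mathcal C$ by automorphisms that preserve every grade. The generalized Lipschitz group, through the twisted adjoint representation, preserves only the four subspaces $\mathcal C^{\overline k}$. It contains $\exp(T)$ for every $T\in\mathcal C^{\overline2}$, acting by conjugation. This follows from its description by norm functions (Filimoshina & Shirokov, 2025).

### 2.3 Equivariant Mappings and Neural Networks

The input space is
$$X=\mathcal C^{k_1}\times\dots\times\mathcal C^{k_m}.$$
*Equivariant* and *invariant* always refer to $\mathrm O(V)$.

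A *word* $w(x)$ is a geometric product of inputs, possibly empty. Its *trace* is $\langle w(x)\rangle_0$. Let $R$ be the real algebra of functions on $X$ generated by the traces. A *trace polynomial* is a linear combination of words with coefficients in $R$.

A *GLGENN* receives $x_1,\dots,x_m$ and the constant channel $1$. It is a composition of the three weight-shared layers of Filimoshina & Shirokov (2025):

- linear layers $z\mapsto\sum_{c,k}\phi_{c'ck}\langle z_c\rangle_{\overline k}$;
- product layers $\sum_{i,j,k}\phi_{ijk}\langle\langle z\rangle_{\overline i}\langle z'\rangle_{\overline j}\rangle_{\overline k}$;
- normalization layers, which divide each $a=\langle z\rangle_{\overline k}$ by $\sigma(\langle\widetilde aa\rangle_0-1)+1$, with learned $\sigma\in(0,1)$.

We do not use their conjugation layers, which have one weight per grade.

GLGENN are *universal almost everywhere on $X$* if every continuous equivariant $F:X\to\mathcal C$ is a limit of GLGENN in $L^2(Q)$, for every compact $Q\subset X$.

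## 3 Theoretical Results

We assume $r=0$ until Section 3.4.

### 3.1 Rigidity of Homogeneous Multivectors

Let $n_0$ be a sufficiently large absolute constant.

- A grade $k$ is *critical* if $|k-n/2|<1$ and $n\not\equiv1\pmod4$.
- A grade $k$ with $2\le k\le n-2$ is *admissible* if $|k-n/2|\ge4$, or if $n\ge n_0$ and $k$ is not critical.

For example, grade 3 is admissible for $n\ge14$ and grade 4 for $n\ge16$. We call $X$ *rich* if one of the following holds:

**(a)** the grades 1 and 2 both occur among the $k_i$;

**(b)** at least three inputs have admissible grades, and the set of odd $k_i$ is not equal to $\{n/2\}$.

In this subsection all spaces are complexified. A *general* point is one in a suitable dense Zariski-open set. A *generic* point is one whose coordinates are algebraically independent over $\mathbb Q$.

**Theorem 3.1.** *Let $k_1,k_2$ be admissible, and of equal parity if $n$ is even. Put $\mathfrak n=\mathcal C^0\oplus\mathcal C^2$, with the further summand $\mathcal C^n$ if $n,k_1,k_2$ are all even. Then for general $(x_1,x_2)\in\mathcal C^{k_1}\times\mathcal C^{k_2}$,*
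$$K(x_1,x_2):=\{T\in\mathcal C^{(0)}:\ [T,x_1]\in\mathcal C^{k_1},\ [T,x_2]\in\mathcal C^{k_2}\}=\mathfrak n .$$

*Proof.* At a commuting pair, the equations split into problems about functions on cubes. A first-order perturbation removes the surplus solutions. See Appendices A and B. ∎

**Theorem 3.2.** *If $X$ is rich, then two generic points of $X$ with the same traces lie in one orbit of $\mathrm O_n(\mathbb C)$.*

*Proof.* Case (a) is elementary. In case (b), two inputs make the automorphism between the points rigid, and the third forces it to preserve a whole grade. See Appendix C. ∎

### 3.2 Equivariant Mappings

**Theorem 3.3.** *If $X$ is rich, there is a non-zero $D\in R$ with the following property. For every equivariant polynomial mapping $F:X\to\mathcal C$, the product $D^jF$ is a trace polynomial for some $j\ge0$.*

*Proof.* The group $\mathrm O(V)$ is Zariski dense in $\mathrm O_n(\mathbb C)$. Its algebra of invariants has finitely many generators with rational coefficients. Let $f$ be one of them, and let $x$ be a generic complex point.

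Let $\tau$ be a field automorphism of $\mathbb C$ that fixes all traces of $x$. Then $\tau x$ is generic and has the same traces. Theorem 3.2 gives $\tau(f(x))=f(\tau x)=f(x)$. Hence $f(x)$ lies in the field generated by the traces of $x$, and so $f$ lies in the fraction field of $R$. All invariant polynomials therefore lie in $R[1/D_0]$, for some non-zero $D_0\in R$.

Put $B=\mathcal C^{(0)}$ if all $k_i$ are even, and $B=\mathcal C$ otherwise. Equivariance under $-\mathrm{id}_V$ shows that $F$ takes values in $B$. A generic point generates $B$ (Appendix C), so there are words $w_1,\dots,w_s$ that form a basis of $B$ at that point. Let $\Gamma=(\langle w_aw_b\rangle_0)$ and $D=D_0\det\Gamma$. Wherever $D\ne0$,
$$F=\sum_a f_aw_a,\qquad f_a=\sum_b(\Gamma^{-1})_{ab}\langle Fw_b\rangle_0. \tag{1}$$
Each $\langle Fw_b\rangle_0$ is an invariant polynomial. Thus $f_a\in R[1/D]$. ∎

**Theorem 3.4 (Universality).** *Let $X$ be rich, and suppose that $p\ne q$ or that some $k_i$ is odd.*

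1. *If $x,y\in X$ have the same traces and $D(x)\ne0$, then $y\in\mathrm O(V)x$.*
2. *GLGENN approximate every continuous equivariant $F:X\to\mathcal C$ uniformly on compact subsets of $\{D\ne0\}$.*
3. *GLGENN are universal almost everywhere on $X$.*

*Proof.* Complex points with $D\ne0$ generate $B$, so their stabilizers in $\mathrm O_n(\mathbb C)$ lie in $\{\pm\mathrm{id}\}$. Their orbits all have the same dimension. Since $D$ is constant on orbit closures, these orbits are closed.

By Theorem 3.3, all invariant polynomials agree at $x$ and $y$. Invariants separate closed orbits, so $y=hx$ with $h\in\mathrm O_n(\mathbb C)$. As $x$ and $y$ are real, $\bar h^{-1}h$ fixes $x$. Hence $h$ is real, unless all $k_i$ are even and $\bar h=-h$. In that case $\sqrt{-1}\,h$ is a real map that reverses the sign of the form, which forces $p=q$. This proves (1).

Formula (1) also holds for continuous $F$, with $f_a$ continuous and invariant on $\{D\neq0\}$. Let $\varphi_j:\mathbb R\to[0,1]$ be continuous, zero near $0$, and equal to $1$ outside $(-1/j,1/j)$. Then $\varphi_j(D)f_a$ extends by zero to a continuous function on $X$. By statement (1), it takes equal values at points with equal traces. The Stone–Weierstrass theorem makes it a uniform limit of elements of $R$ on every compact set.

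By Lemma 4.1 below, $\varphi_j(D)F$ is therefore a uniform limit of GLGENN on every compact set. This gives (2). Dominated convergence gives (3), because $\{D=0\}$ has measure zero. ∎

### 3.3 What Weight Sharing Loses

**Theorem 3.5.** *Let $V$ be Euclidean.*

1. *Let $n\ge6$. Suppose that all $k_i$ are critical, or that the set of odd $k_i$ equals $\{n/2\}$. Then GLGENN are not universal almost everywhere, however large $m$ is.*
2. *If $m=1$ and $\binom n{k_1}>\binom n2+2^{\lceil n/2\rceil}$, then GLGENN are not universal almost everywhere. An example is $n=14$, $k_1=3$.*
3. *If $3\le k_i\le n-3$ for some $i$, then some invariant polynomial is not a uniform limit of GLGENN on the unit ball.*

*Proof.* By Lemma 4.1, the scalar part of the output of a GLGENN depends only on the traces. We also use that invariant polynomials separate the orbits of the compact group $\mathrm O(V)$.

(1) Let $a\ge3$ be the largest odd integer with $a\le n/2$, and put $T=e_1\cdots e_{2a}$. Then $T^2=-1$. Let $g$ be conjugation by $\exp(\pi T/8)$. It fixes $e_S$ if $s=|S\cap\{1,\dots,2a\}|$ is even. If $s$ is odd, it sends $e_S$ to $(e_S+Te_S)/\sqrt2$.

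If $|S|$ is critical, then $a-1\le s\le a+1$. An odd $s$ then equals $a$, and $Te_S$ has grade $|S|$. So $g$ preserves every critical grade. Under the second hypothesis $T=I$, and $g$ also fixes all even elements. In both cases $g$ is a linear isometry of $X$ that preserves traces.

When $s=a$, the image of the blade $e_S$ is not a blade. Hence $f\circ g\ne f$ for some invariant polynomial $f$. On the unit ball, every $g$-invariant function has $L^2$-distance at least $\frac12\|f-f\circ g\|>0$ from $f$.

(2) The scalar part is the normalized trace of a representation of dimension $2^{\lceil n/2\rceil}$. By Newton's identities, that many traces generate $R$. Near a point of maximal rank, their level sets form a smooth foliation with leaves of dimension greater than $\binom n2$. A continuous $L^2$-limit of functions constant on the leaves is constant on the leaves. A leaf does not fit in an orbit, so some invariant polynomial is not such a limit.

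(3) Take $S\subset\{7,\dots,n\}$ of size $k_i-3$. The elements $e_Se_{123}$ and $e_S(e_{123}+e_{456})/\sqrt2$ have the same scalar square and zero scalar part. With the other inputs set to zero, they have the same traces. Only the first is a blade. ∎

**Corollary 3.6.** *Let $V$ be Euclidean, $n\ge n_0$, $2\le k\le n-2$ and $m\ge3$. GLGENN are universal almost everywhere on $(\mathcal C^k)^m$ if and only if $|k-n/2|\ge1$ or $n\equiv1\pmod4$.*

*Proof.* Combine Theorems 3.4 and 3.5(1). ∎

### 3.4 Scalars, Vectors and Bivectors

For low grades, one projection at the output removes the denominator. GLGENN already use such a projection to read out their prediction.

**Theorem 3.7.** *Let $p,q,r,m$ be arbitrary, and let $k_1,\dots,k_m,l\le2$. Every equivariant polynomial mapping $F:X\to\mathcal C^l$ equals $\langle P\rangle_l$ for a trace polynomial $P$.*

*Proof.* The Taylor coefficients of $\log\langle\exp tb\rangle_0$ recover the traces of the powers of a bivector $b$ acting on $V$. See Appendix D. ∎

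In Euclidean signature, averaging shows that equivariant polynomials are dense among continuous equivariant mappings. So for these grades, GLGENN with a readout projection are uniformly universal on all compact sets.

## 4 Methodology

**Lemma 4.1.** *On every compact set, every trace polynomial is a uniform limit of GLGENN. Conversely, the scalar part of the output of a GLGENN is the same at any two points of $X$ with equal traces.*

*Proof.* Linear layers with weights independent of $k$ give linear combinations. Product layers with all weights equal to 1 give geometric products. It remains to approximate the scalar part of a channel $z$.

Apply normalization with $\sigma=\frac12$ to $a=1+\varepsilon\langle z\rangle_{\overline0}$. The denominator is $1+\varepsilon\langle z\rangle_0+O(\varepsilon^2)$. The result $a'$ therefore satisfies $(a-a')/\varepsilon\to\langle z\rangle_0$, uniformly on compact sets. The other channels pass through the layer in the limit $\sigma\to0$.

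For the converse, let $x$ and $y$ have equal traces. The involutions send a word to a signed word, with a sign that depends only on the grades of its letters. By induction over the layers, each channel has values $f(x)$ and $f(y)$ for one real noncommutative polynomial $f$. In particular, the normalizing denominators agree, and so do the final scalar parts. ∎

The converse remains true if arbitrary functions of scalar parts are inserted between the layers. So adding an MLP on the scalars does not affect Theorem 3.5.

The results give a design rule. For $n\ge2$, arbitrary multivector data become rich, by condition (a), once each grade is placed in its own input channel. Under the hypotheses of Theorem 3.4, the grades thus need to be separated only once, in the embedding. Every hidden layer can share its weights.

## 5 Conclusions

On rich inputs, the additional symmetry of GLGENN costs at most a hypersurface. By Theorem 3.5, an exceptional set is unavoidable in general, one input does not suffice, and the critical grades are real exceptions. The positive results also hold for CGENN, whose layers compute all trace polynomials.

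We have not decided whether two admissible inputs suffice, since Theorem 3.1 gives only infinitesimal rigidity. Non-critical grades with $|k-n/2|<4$ are not covered by condition (b) when $n<n_0$. We give no bound on the size of the approximating networks.

## Brief Summary of Appendix

Appendix A contains three lemmas on functions on a cube. Appendices B, C and D prove Theorems 3.1, 3.2 and 3.7 respectively. We work over $\mathbb C$.

## A Functions on a Cube

Functions on $\Omega=\{\pm1\}^M$ are multilinear polynomials in the coordinates $Z_a$. Let $H_j$ be the span of the monomials $Z_S$ with $|S|=j$; it is zero unless $0\le j\le M$. Let $\chi$ be the product of all coordinates. Then
$$\chi H_j=H_{M-j},\qquad Z_aH_j\subset H_{j-1}\oplus H_{j+1}.$$
The group $\Sigma$ of signed permutations is transitive on $\Omega$ and preserves each $H_j$. Hence a general element of a non-zero sum of spaces $H_j$ vanishes nowhere.

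The first lemma adapts the differentiation argument of Draisma et al. (2023, Proposition 2.2.3). Related formulas for Hadamard products are due to Bernstein (2022) and Antolini et al. (2025).

**Lemma A.1.** *For $i=1,2$, let $\mathcal H_i,\mathcal P_i$ be spaces of functions on $\Omega$, with $\mathcal P_i$ having no common zero. For general $P_i\in\mathcal P_i$, put $U=\mathcal H_1/P_1+\mathcal H_2/P_2$. Suppose $t\in\mathcal H_1/P_1\cap\mathcal H_2/P_2$, and $\psi$ is a function with $\psi\mathcal H_i\subset\mathcal P_i$ for both $i$. Then $t\psi U\subset U$.*

*Proof.* The map $(h_1,h_2)\mapsto h_1/P_1-h_2/P_2$ has image $U$, and its rank is locally constant in $(P_1,P_2)$. Its derivatives with respect to $P_1,P_2$ therefore send its kernel into $U$. The kernel contains $(tP_1,tP_2)$. Differentiating $P_i$ in the direction $\psi h$, with $h\in\mathcal H_i$, gives $t\psi h/P_i\in U$. ∎

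A *symmetric family* is a $\Sigma$-equivariant rational map $z\mapsto U_z$ from a representation of $\Sigma$ to a Grassmannian of subspaces of $\mathbb C^\Omega$. A constructible attribute of $U_z$ with finitely many possible values is constant for general $z$, and is therefore $\Sigma$-invariant. For example, the collection of supports of elements of a general $U_z$ is $\Sigma$-invariant.

**Lemma A.2.** *Let $U$ be a general member of a symmetric family, with $0<\dim U<2^{M-1}$. If $tU\subset U$, then $t\in\operatorname{span}(1,\chi)$.*

*Proof.* The functions $t$ with $tU\subset U$ form a unital subalgebra of $\mathbb C^\Omega$. It consists of the functions constant on the blocks of some partition, and this partition is $\Sigma$-invariant. Its blocks are thus the cosets of a permutation-invariant subgroup of $\Omega$.

The space $U$ is the direct sum of its restrictions to the blocks. These are all non-zero, because the common zero set of $U$ is invariant and proper, hence empty. So there are fewer than $2^{M-1}$ blocks, and the subgroup contains a non-constant sign vector. Multiplying it by a transposed copy gives a vector with exactly two minus signs. The subgroup therefore contains $\ker\chi$. ∎

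**Lemma A.3.** *We have $\dim H_j<2^{M-2}$ if $M-2j\ge3$ or $M\ge9$. We have $\dim H_j<2^{M-3}$ if $M-2j\ge4$ or $M\ge64$.*

*Proof.* The number $2^{-M}\max_j\binom Mj$ does not increase with $M$. It equals $126/512$ at $M=9$, and it is less than $M^{-1/2}$.

For fixed $j\ge0$, the number $2^{-M}\binom Mj$ decreases for $M\ge2j$. So it remains to treat $M-2j=\delta\in\{3,4\}$. Passing from $(M,j)$ to $(M+2,j+1)$ multiplies it by
$$\frac{(M+1)(M+2)}{(M+2)^2-\delta^2}.$$
The maximum is therefore attained at $M=\delta^2-2$. The two maxima are $21/128<1/4$ and $2002/16384<1/8$. ∎

## B Proof of Theorem 3.1

### B.1 Sectors

Normalize $e_a^2=1$. Write $n=2N+d$, where

- $d=1$ if $n$ is odd;
- $d=0$ if $n,k_1,k_2$ are even;
- $d=2$ if $n$ is even and $k_1,k_2$ are odd.

Since $I$ commutes with $\mathcal C^{(0)}$, replacing $x_i$ by $x_iI$ does not change $K$. We may therefore assume $k_1\le k_2<n/2$. Then $N\ge6$ and $k_i\le N$. Equality $k_i=N$ requires $d=2$, or $d=1$ with $N$ even.

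There are two regimes.

- **(I)** $k_2\le n/2-4$. Then $N-k_i\ge4$ if $d\le1$, and $N-k_i\ge3$ if $d=2$. Put $M_0=0$.
- **(II)** $k_2>n/2-4$. Then $n\ge n_0$, so $N$ and $k_2$ are as large as we need. Put $M_0=8$.

For $a\le N$, put
$$Z_a=-\sqrt{-1}\,e_{2a-1}e_{2a},\qquad c_a^\pm=\tfrac12(e_{2a-1}\pm\sqrt{-1}\,e_{2a}).$$
The $Z_a$ are commuting involutions, and
$$Z_ac_a^\pm=\pm c_a^\pm=-c_a^\pm Z_a,\qquad (c_a^\pm)^2=0,\qquad c_a^\pm c_a^\mp=\tfrac12(1\pm Z_a). \tag{2}$$

A *weight* is a vector $\mu\in\{0,\pm1\}^N$. Its *size* is $f=|\operatorname{supp}\mu|$. Let $c_\mu$ be the ordered product of the $c_a^{\mu_a}$ over the support.

A *sector* is a pair $\sigma=(\mu,u)$, where $u$ is a basis monomial of degree $|u|$ in $e_{2N+1},\dots,e_n$, and $f+|u|$ is even. Put
$$\gamma=(f+|u|)/2,\qquad M=N-f.$$
We identify polynomials in the $Z_a$ with $\mu_a=0$ with functions on an $M$-cube. Every even element has a unique expansion $T=\sum_\sigma c_\mu u\,T_\sigma$ with such functions $T_\sigma$.

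By (2), a non-zero product of terms of weights $\mu$ and $\lambda$ has weight $\mu+\lambda$, and
$$\operatorname{supp}(\mu+\lambda)=\operatorname{supp}\mu\ \triangle\ \operatorname{supp}\lambda. \tag{3}$$

Write $k_i=2\kappa_i+\epsilon_i$ with $\epsilon_i\in\{0,1\}$, and put $v_i=e_n^{\epsilon_i}$. Expand an element of the parity of $k_i$ as $Y=\sum_\sigma c_\mu uv_i\,Y_\sigma$. Let $\theta_i=1$ if $e_n$ occurs in both $u$ and $v_i$, and $\theta_i=0$ otherwise. Then $Y\in\mathcal C^{k_i}$ if and only if $Y_\sigma\in H_{j_i}$ in every sector, where
$$j_i=\kappa_i-\gamma+\theta_i,\qquad M-2j_i=N-k_i+\epsilon_i+|u|-2\theta_i\ \ge\ N-k_i. \tag{4}$$

### B.2 A Commuting Pair

Let $x_i^0=E_i(Z_1,\dots,Z_N)\,v_i$, where $E_i$ is a general homogeneous multilinear polynomial of degree $\kappa_i$. Write $E_i(\mu,\cdot)$ for the result of substituting $Z_a=\mu_a$ on the support of $\mu$. By (2),
$$[T,x_i^0]_\sigma=T_\sigma P_i,\qquad P_i=E_i(-\mu,\cdot)-(-1)^{\theta_i}E_i(\mu,\cdot). \tag{5}$$
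So $P_i$ is a general element of
$$\mathcal P_i=\bigoplus_{0\le a\le f,\ \ a\not\equiv\theta_i\ (\mathrm{mod}\ 2)}H_{\kappa_i-a}.$$

Suppose $\gamma\ge1$ and $M\ge1$. Then $\mathcal P_i\ne0$. Indeed, if $f\geq1$, a $\kappa_i$-subset can meet the support in either parity, since $1\le\kappa_i\le N-1$. If $f=0$, then $d=2$ and $\theta_i=1$. Hence $P_i$ vanishes nowhere, and we define
$$U_\sigma=H_{j_1}/P_1+H_{j_2}/P_2 .$$
This is a general member of a symmetric family.

Our choice of $d$ gives $|u|\le1+\theta_i$. So both $\gamma-\theta_i$ and $f-(\gamma-\theta_i)$ are at least $\gamma-1$, and
$$\mathcal P_i\supseteq H_{j_i-\gamma+1}\oplus H_{j_i-\gamma+3}\oplus\dots\oplus H_{j_i+\gamma-1}. \tag{6}$$
For $\gamma=1$ this is an equality.

By (5), $K(x^0)$ is a direct sum over sectors. Consider a sector with $\gamma\ge1$ and $M>M_0$. Its contribution is the space of functions $t\in H_{j_1}/P_1\cap H_{j_2}/P_2$. This is zero if some $j_i<0$. Otherwise $M\ge3$, and (4) and Lemma A.3 give $0<\dim U_\sigma<2^{M-1}$. We apply Lemmas A.1 and A.2.

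**Even $\gamma$.** By (6), we may take $\psi=Z_a$ for any coordinate of the cube. So $t\in\operatorname{span}(Z_a,Z_a\chi)$ for every $a$. Since $M\ge3$, we get $t=0$.

**Odd $\gamma\ge3$.** Taking $\psi=1$ gives $t=\alpha+\beta\chi$. It is an open condition on $P_1$ that no non-zero such $t$ has $tP_1\in H_{j_1}$. The condition holds for $P_1=Z_S+Z_{S'}$ with $S\subset S'$, $|S|=j_1$ and $|S'|=j_1+2$, because the four monomials of $tP_1$ are distinct. So $t=0$.

**$\gamma=1$.** Again $t=\alpha+\beta\chi$. The solution $t=1$ is the bivector $c_\mu u$. The function $\chi$ is a solution only if $M=2j_1=2j_2$. By (4), this requires regime (II), $k_1=k_2=N$, and one of
$$d=1,\ f=2,\ u=1;\qquad\text{or}\qquad d=2,\ f=1,\ u=e_n. \tag{7}$$

Put $\omega=Z_1\cdots Z_N$. Modulo bivectors, every element of $K(x^0)$ is therefore a sum $T=T_1+T_2+T_3$ of the following form.

- $T_1$ lies in the sectors with $M\le M_0$.
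- $T_2=\sum\beta_\mu\,\omega c_\mu u$, summed over the sectors (7). It is absent unless $k_1=k_2=N$.
- $T_3$ is a polynomial in $Z_1,\dots,Z_N$.

### B.3 First-Order Perturbation

Define
$$\Psi_x:\mathcal C^{(0)}/\mathfrak n\to\mathcal C/\mathcal C^{k_1}\oplus\mathcal C/\mathcal C^{k_2},\qquad T\mapsto([T,x_1],[T,x_2]).$$
This map is linear in $x$, and we need it to be injective for one $x$. It suffices to find $y$ such that $\Psi_y$ maps $\ker\Psi_{x^0}$ injectively to $\operatorname{coker}\Psi_{x^0}$. Then $\Psi_{x^0+\varepsilon y}$ is injective for small $\varepsilon\ne0$.

So let $T=T_1+T_2+T_3$ satisfy $\Psi_yT\in\operatorname{im}\Psi_{x^0}$. By (5), in every sector with $\gamma,M\ge1$,
$$[T,y_1]_\sigma/P_1-[T,y_2]_\sigma/P_2\in U_\sigma. \tag{8}$$
We show that $T\in\mathfrak n$.

Take $y$ general among the pairs in $\mathcal C^{k_1}\times\mathcal C^{k_2}$ whose weights have size in $\{1,2\}$ in regime (I), or in $\{1,2,7,64\}$ in regime (II). Steps 1 and 2 each assert the injectivity of a linear map that depends linearly on $y$. Each may therefore be checked at its own special $y$.

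**Step 1: $T_1=0$.** We use (8) in the sectors with $M=2$ in regime (I), and with $64\le M\le72$ in regime (II). By (3), $T_2$ and $T_3$ do not contribute there.

We need a family $\mathcal F$ of weights, of size 2 in regime (I) and size 64 in regime (II), with two properties:

- the supports of distinct members have symmetric difference larger than $2M_0$;
- every weight with at most $M_0$ zeros agrees with $-\lambda$ on $\operatorname{supp}\lambda$, for some $\lambda\in\mathcal F$.

In regime (I), take the patterns $(+,-)$ on the ordered pairs $(1,2),(2,3),(3,4),(4,1)$, the pattern $(+,+)$ on $(1,3)$, and the pattern $(-,-)$ on $(2,4)$.

In regime (II), take nine disjoint blocks of coordinates of a large constant size $b$. In each block, choose greedily 64-subsets that pairwise share at most 55 points. This yields
$$L\ge\binom b{64}\Big/\left(\binom{64}8\binom b8\right)$$
subsets, a number of order $b^{56}$. Give them independent random signs. The probability that some sign vector on the block matches none of them is at most $2^b\exp(-2^{-64}L)<1$. A weight with at most eight zeros has no zero in one of the blocks, so $\mathcal F$ exists.

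Put $y_1=0$ and $y_2=\sum_{\lambda\in\mathcal F}c_\lambda v_2h_\lambda$. Here $h_\lambda$ is a monomial in the $Z_a$ outside $\operatorname{supp}\lambda$, of the degree that gives grade $k_2$.

Fix a term $c_\mu u\,t$ of $T_1$. Let $J$ be the set of zeros of $\mu$, and choose $\lambda\in\mathcal F$ as in the second property. By (3) and the first property, only $[c_\mu ut,c_\lambda v_2h_\lambda]$ contributes to the sector $\sigma=(\mu+\lambda,u)$.

The cube of $\sigma$ has coordinates $J\cup\operatorname{supp}\lambda$. By (2), the contribution is supported on the two opposite faces where the coordinates in $\operatorname{supp}\lambda$ equal $\lambda$ or $-\lambda$. On each face it agrees with $t$ up to pointwise signs. By (8), it suffices to show that $U_\sigma$ has no non-zero element supported on these two faces.

In regime (I), $M=2$ and (4) give $j_1,j_2<0$. So $U_\sigma=0$.

In regime (II), suppose such an element exists. Let $s$ be any point of the cube whose first coordinate is $+1$ and which has at least eight more coordinates $+1$. There are at least $2^{M-2}$ such points. Some signed permutation sends a point of the support to $s$, and sends $J$ into those further coordinates. Then $s$ is the lexicographically largest point of the transformed support.

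The collection of supports in $U_\sigma$ is $\Sigma$-invariant. So every such $s$ is the leading point of an element of $U_\sigma$, and $\dim U_\sigma\ge2^{M-2}$. This contradicts Lemma A.3, since $M\ge64$.

**Step 2: $T_2=0$.** Here $k_1=k_2=N$ and we are in regime (II). We use the sectors of size $4+d\in\{5,6\}$, to which $T_3$ does not contribute.

For each $\mu$ in (7), choose a weight $\lambda(\mu)$ of size 7 that extends $-\mu$, so that distinct supports share at most four points. A greedy choice works: there are $O(N^2)$ weights $\mu$, and each earlier support excludes a fraction $O(N^{-3})$ of the choices. Put
$$y_1=0,\qquad y_2=\sum_\mu Y_\mu,\qquad Y_\mu=c_{\lambda(\mu)}h_\mu\,e_{2N+1}\cdots e_n,$$
where $h_\mu$ is a monomial of degree $(N-d-7)/2$ in the remaining $Z_a$.

Fix $\mu$. Put $\nu=\mu+\lambda(\mu)$ and $b=c_\mu u$. By (3), only $\beta_\mu[\omega b,Y_\mu]$ contributes to the weight $\nu$. Since $Y_\mu$ anticommutes with $\omega$,
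$$[\omega b,Y_\mu]=\omega(bY_\mu+Y_\mu b).$$
This lies in the sector $\sigma=(\nu,e_{2N+1}\cdots e_n)$, which has
$$\gamma=2+d,\qquad M=N-4-d,\qquad j_1=j_2=j:=(N-d-5)/2.$$
By (2), its coefficient is a non-zero multiple of
$$\phi=\chi h_\mu(1\pm Z_aZ_{a'})\quad(d=1,\ \operatorname{supp}\mu=\{a,a'\}),\qquad \phi=\chi h_\mu\quad(d=2).$$
The monomial $\chi h_\mu$ has degree $j+2$. For $d=1$, the other monomial has degree $j$. Thus $\phi\in\mathcal H\setminus H_j$, where $\mathcal H=H_j\oplus H_{j+2}$.

If $\beta_\mu\ne0$, then (8) gives $H_j/P_1\cap\mathcal H/P_2\ne0$. By (6), $\mathcal H\subset\mathcal P_2$ when $\gamma=3$, and $Z_a\mathcal H\subset\mathcal P_2$ for every coordinate when $\gamma=4$. Also $\dim H_j+\dim\mathcal H<2^{M-1}$ by Lemma A.3. The arguments of Section B.2 therefore apply with $\mathcal H$ in place of $H_{j_2}$, and show that the intersection is zero. Hence $\beta_\mu=0$.

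**Step 3: $T_3\in\mathfrak n$.** Now $T=t(Z_1,\dots,Z_N)$. If $d=0$, use the sectors $\sigma=(\nu,1)$ with $\nu$ of size 2. If $d\ge1$, use $\sigma=(\nu,e_{2N+1})$ with $\nu$ of size 1. Write $U=U_\sigma$.

In these sectors $\gamma=1$ and $j_i\ge0$. By (4), the number $M-2j_i$ equals $N-k_i$, $N-k_i+1-\epsilon_i$ or $N-k_i+2$, for $d=0,1,2$ respectively. It is always positive, and it is at least 4 in regime (I). So $\dim U<2^{M-2}$ in both regimes, by Lemma A.3.

We first note that $\chi U\not\subset U$. Both summands of $U$ contain $1$, so $\dim U<2\dim H_{j_i}$ for the index $i$ with the larger space. But $\chi U\subset U$ would imply $(H_{j_i}\oplus H_{M-j_i})/P_i\subset U$.

Put $\tau=t(\nu,\cdot)-t(-\nu,\cdot)$. Then $[T,y_i]_\sigma=\tau\,(y_i)_\sigma$. So (8) says that $\tau\rho\in U$, for a general element $\rho$ of $U$.

Replacing $\nu$ by $-\nu$ changes $\tau,P_1,P_2$ only by signs, and leaves $U$ unchanged. It gives $\tau\rho'\in U$ for an independent general element $\rho'$. Hence $\tau\in U/\rho\cap U/\rho'$.

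Put $U'=U/\rho+U/\rho'$. Lemma A.1, with $\mathcal H_i=\mathcal P_i=U$ and $\psi=1$, gives $\tau U'\subset U'$. The space $U'$ is a general member of a symmetric family, parametrized by $P_1,P_2$ and the four coefficients of $y$ just used. Its dimension is less than $2^{M-1}$. Lemma A.2 gives $\tau=\alpha+\beta\chi$. Since $\chi\rho\notin U$ for general $\rho$, we get $\beta=0$.

So $\tau$ is constant for every $\nu$.

If $d\ge1$, all partial derivatives of $t$ are constant. Thus $T\in\mathcal C^0\oplus\mathcal C^2$.

If $d=0$, write $t=t_0+t_aZ_a+t_bZ_b+t_{ab}Z_aZ_b$, with coefficients free of $Z_a,Z_b$. Then $\tau=2(\nu_at_a+\nu_bt_b)$, so $t_a$ is constant for all $a\neq b$. Every monomial of $t$ of degree at least 2 therefore contains all the variables. Thus $T\in\mathcal C^0\oplus\mathcal C^2\oplus\mathcal C^n=\mathfrak n$. ∎

## C Proof of Theorem 3.2

**Lemma C.1.** *Under the hypotheses of Theorem 3.1, a general pair generates the algebra $\mathcal C^{(0)}$ if $k_1,k_2$ are even, and $\mathcal C$ otherwise.*

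*Proof.* The condition is open, so one example suffices. Use $N,d,Z_a,\kappa_i,v_i$ from Appendix B, without replacing $k_i$ by $n-k_i$. Then $1\le\kappa_i\le N-1$. Let $A$ denote the algebra generated by the pair.

Let $x_1$ be a general combination of the commuting involutions $Z_Sv_1$ with $|S|=\kappa_1$. It separates their joint eigenspaces, so each of them is a polynomial in $x_1$. Hence $A$ contains all $Z_aZ_{a'}$.

Put $\alpha_a=e_{2a-1}$. Let $b$ run through the bivectors
$$\alpha_a\alpha_{a+1}\ (a<N),\qquad\alpha_1\alpha_3,\qquad e_2\alpha_4,\qquad\alpha_je_{2N+j}\ (1\le j\le d).$$
Call the set of $a$ for which $b$ anticommutes with $Z_a$ the *type* of $b$. Choose $S_b$ disjoint from the type so that $bZ_{S_b}v_2$ has grade $k_2$. Put $x_2=\sum_bbZ_{S_b}v_2$.

The types are distinct, and no two are complementary since $N\geq6$. So the summands of $x_2$ have distinct characters under conjugation by the $Z_aZ_{a'}$. Each summand therefore lies in $A$.

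For the first three kinds of $b$, this gives $bz\in A$ with $z=Z_1^{\kappa_2-1}v_2$. The product of $\alpha_1\alpha_2z$, $\alpha_2\alpha_3z$ and $\alpha_1\alpha_3z$ is $\pm z$. So $A$ contains $z$ and these $b$.

It follows in turn that $A$ contains all $\alpha_a\alpha_{a'}$, then $Z_1$, all $Z_a$, both $v_i$, and finally the last kind of $b$. These elements generate the required algebra. ∎

Now let $x,y\in X$ be generic with equal traces. Let $B=\mathcal C^{(0)}$ if all $k_i$ are even, and $B=\mathcal C$ otherwise. We first check that each of the two points generates $B$.

In case (a), let $v$ and $b$ be a vector input and a bivector input. The operator $[b,\cdot]$ has distinct eigenvalues on $V$. So $v,[b,v],[b,[b,v]],\dots$ span $V$.

In case (b), number the inputs so that $k_1,k_2,k_3$ are admissible and $k_1\equiv k_2\pmod2$. Apply Lemma C.1, and note that a generic odd input is invertible.

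A noncommutative polynomial $f$ vanishes at $x$ if and only if $\langle f(x)w(x)\rangle_0=0$ for all words $w$. The same holds at $y$. Hence $x_i\mapsto y_i$ extends to a parity-preserving automorphism $g$ of $B$. We must show that $g$ comes from $\mathrm O_n(\mathbb C)$.

In case (a), $g$ sends the iterated commutators above to vectors. It preserves $V$ and the squares of vectors, so it is orthogonal.

The rest of the proof treats case (b). Its scheme, in which one further input turns local uniqueness into global uniqueness, has an analogue for secant varieties (Casarotti & Mella, 2023).

**Step 1: the first two inputs.** Let $A$ be the algebra generated by $x_1,x_2$, and let $G$ be its group of parity-preserving automorphisms. Since $A$ is semisimple, the Lie algebra of $G$ consists of the maps $[T,\cdot]$ with $T\in\mathcal C^{(0)}$.

Let $\mathcal O\subset\mathcal C^{k_1}\times\mathcal C^{k_2}$ be the set of pairs that generate $A$ and have $K=\mathfrak n$. It is non-empty, open, $\mathrm O_n(\mathbb C)$-stable and defined over $\mathbb Q$.

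Let $\mathbb K\subset\mathbb C$ be the algebraic closure of the field generated by the coordinates of $x_1,x_2$. The variety
$$Y=G\cdot(x_1,x_2)\cap\mathcal O$$
is defined over $\mathbb K$ and contains $(y_1,y_2)$.

At any $z\in Y$, the Zariski tangent space lies in $[K(z),z]=[\mathcal C^2,z]$. This is the tangent space of the orbit $\mathrm{SO}_n(\mathbb C)z\subset Y$. So every such orbit is open in $Y$, and contains a $\mathbb K$-point.

After composing $g$ with an orthogonal transformation, we may assume that $y_1,y_2$ have coordinates in $\mathbb K$. Then $g|_A$ is defined over $\mathbb K$. The coordinates of $x_3$ are algebraically independent over $\mathbb K$.

**Step 2: $g$ preserves $\mathcal C^{k_3}$.** If $\mathcal C^{k_3}\subset A$, this follows at once from $gx_3\in\mathcal C^{k_3}$.

Otherwise $A=\mathcal C^{(0)}$, $B=\mathcal C$, and $k_3$ is odd. We use the following fact.

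> (∗) A parity-preserving automorphism $\varphi$ of $\mathcal C$ that is the identity on $\mathcal C^{(0)}$ acts on $\mathcal C^{(1)}$ as left multiplication by a central unit of $\mathcal C^{(0)}$.

Indeed, put $\zeta=\varphi(e_1)e_1$. For even $a$, we have $\varphi(e_1a)=\zeta e_1a$. Consequently $\zeta ae_1=\varphi(ae_1)=a\zeta e_1$.

The parity-preserving extensions of $g|_A$ to $\mathcal C$ form a non-empty variety over $\mathbb K$. Let $g_0$ be a $\mathbb K$-point of it. By (∗), $g_0=\zeta g$ on $\mathcal C^{(1)}$, for a central unit $\zeta$ of $\mathcal C^{(0)}$. If $n$ is odd, $\zeta$ is a scalar, and we conclude as before.

If $n$ is even, then $k_3\ne n/2$. So multiplication identifies
$$\operatorname{span}(1,I)\otimes\mathcal C^{k_3}\cong\mathcal C^{k_3}\oplus\mathcal C^{n-k_3}.$$
The element $g_0x_3=\zeta y_3$ is a tensor of rank one. By genericity over $\mathbb K$, all of $g_0\mathcal C^{k_3}$ consists of tensors of rank at most one. A linear space of such tensors of dimension greater than 2 has a fixed first factor. Hence $g_0\mathcal C^{k_3}=\zeta\mathcal C^{k_3}$, and $g\mathcal C^{k_3}=\mathcal C^{k_3}$.

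**Step 3: $g$ is orthogonal.** By Step 2, $g$ preserves the Lie algebra
$$\{T\in\mathcal C^{(0)}:[T,\mathcal C^{k_3}]\subset\mathcal C^{k_3}\}.$$
By Theorem 3.1 for the pair $(k_3,k_3)$, its derived algebra is $\mathcal C^2\cong\mathfrak{so}_n(\mathbb C)$.

Here $n\ge12$, so every automorphism of $\mathfrak{so}_n(\mathbb C)$ comes from $\mathrm O_n(\mathbb C)$. We may thus assume that $g$ is the identity on $\mathcal C^2$, and hence on $\mathcal C^{(0)}$. If all $k_i$ are even, we are done.

Otherwise, by (∗), $g$ multiplies odd elements by a central unit $\zeta$ of $\mathcal C^{(0)}$. Some odd $k_i$ differs from $n/2$, and $\zeta x_i\in\mathcal C^{k_i}$ forces $\zeta$ to be a scalar. Finally, $g(e_1)^2=1$ gives $\zeta=\pm1$. So $g$ is induced by $\pm\mathrm{id}_V$. ∎

## D Proof of Theorem 3.7

**Non-degenerate forms: invariants.** A bivector $b$ acts on $V$ by the skew operator $\beta=[b,\cdot]$. This identifies $\mathcal C^2$ with $\mathfrak{so}(V)$ as Lie algebras.

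By the first fundamental theorem (Weyl, 1939; Procesi, 1976), the orthogonal invariants of vectors and skew operators are generated by two families: the inner products $(v,Wv')$ and the traces $\operatorname{tr}_VW$, where $W$ is a product of the operators. The inner products lie in $R$, since $Wv'$ is an iterated commutator. Scalar inputs lie in $R$ as well.

For every bivector $b$,
$$\log\langle\exp tb\rangle_0=\tfrac12\operatorname{tr}_V\log\cosh(t\beta/2)$$
as power series in $t$. It suffices to check this for $b=\sum_a\vartheta_ae_{2a-1}e_{2a}$ with $e_a^2=1$, since the conjugates of these elements are dense. Both sides then equal $\sum_a\log\cos t\vartheta_a$.

All Taylor coefficients of $\log\cosh$ of positive even order are non-zero, being non-zero multiples of even-indexed Bernoulli numbers. Odd powers of $\beta$ are traceless. So every $\operatorname{tr}_V\beta^j$ is a polynomial in the $\langle b^i\rangle_0$.

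Apply this with $b$ any Lie polynomial in the bivector inputs. By the Poincaré–Birkhoff–Witt theorem and polarization, the powers of Lie polynomials span the free associative algebra. Hence every $\operatorname{tr}_VW$ lies in $R$, and so does every invariant polynomial.

**Non-degenerate forms: equivariant mappings.** Add an input $z$ of grade $l$. The invariant $\langle F(x)z\rangle_0$ is a polynomial in traces, and it is linear in $z$. By cyclicity of the scalar part, it equals $\langle P(x)z\rangle_0$ for a trace polynomial $P$. Non-degeneracy gives $F=\langle P\rangle_l$. The argument works with real or complex coefficients.

**Degenerate forms.** Identify the geometric algebra of every symmetric form $\eta$ on $V$ with $\bigwedge V$. The product is then polynomial in $\eta$ and $\mathrm{GL}(V)$-equivariant. Let $\eta_0$ be the given form, of corank $r\ge1$.

Its real isometry group is $(\mathrm O(p,q)\times\mathrm{GL}_r(\mathbb R))\ltimes\mathbb R^{r(p+q)}$, which is Zariski dense in the complex one. So
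$$\overline F(g\eta_0,x)=gF(g^{-1}x),\qquad g\in\mathrm{GL}_n(\mathbb C),$$
is a well-defined regular equivariant mapping on $\{\text{forms of rank }p+q\}\times X$.

The variety of forms of rank at most $p+q$ is normal. Indeed, by the first fundamental theorem it is the quotient of a vector space by $\mathrm O_{p+q}(\mathbb C)$. The forms of smaller rank, if there are any, have codimension $r+1\ge2$ in it. So $\overline F$ extends regularly to all forms of rank at most $p+q$. By complete reducibility for $\mathrm{GL}_n(\mathbb C)$, it extends further to an equivariant polynomial mapping of all pairs $(\eta,x)$.

For one non-degenerate $\eta$, we have shown that $\overline F(\eta,\cdot)=\langle P\rangle_l$ for some $P$. Regard $P$ as a formal expression in products and scalar parts. Both sides are then polynomial and equivariant in $(\eta,x)$, and the orbit of $\eta$ is dense. They therefore agree for every form, including $\eta_0$. Taking the real parts of the coefficients of $P$ completes the proof. ∎
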